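# False-Name-Proof Location of a Public Bad: How Far Can One Go Beyond Two Poles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic and anonymous social choice functions that place a facility on a vertex of an unweighted graph, when every agent wants to be far from it. On a tree, two fixed vertices contain a best location for every agent, and a unanimity vote between them resists fake votes. We ask how far a graph can be from this situation and still admit a false-name-proof and Pareto efficient function. The *two-pole defect* of a graph is the least additive error with which two fixed vertices supply a farthest vertex for everyone. If such a function exists, then the defect is (i) at most one for bipartite graphs, and (ii) at most $4\sqrt D+2$ for general graphs of diameter $D$. The first bound is attained. The second is tight up to a constant factor: we construct graphs of arbitrarily large diameter that admit such a function and have defect at least $\sqrt{D/45}$. On a compact geodesic space, a false-name-proof and weakly Pareto efficient function exists if and only if the defect is zero.

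## 1 INTRODUCTION

A social choice function turns the reported preferences of agents into a collective decision. When identities cannot be verified, it should be *false-name-proof*, meaning that nobody gains by lying or by voting several times. In facility location, preferences come from distances in a network. Whether false-name-proofness is compatible with Pareto efficiency then depends on the shape of that network.

Todo, Okada, and Yokoo [11] raised this existence question for a *public bad*, a facility that every agent wants far away. For trees they proposed a unanimity vote between the two ends of a longest path, since one of these two *poles* is a best location for every agent. For cycles they found that the two properties are compatible exactly up to length five. Their functions for the cycles of length four and five use more than two locations, but no agent there would lose more than one unit if only two suitable poles were available.

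We address the following question: over all graphs, how far can these positive results be extended beyond the two-pole situation? To measure this, choose two poles as well as possible, and record the largest amount that an agent loses by taking her better pole instead of her best vertex. We call this number the *two-pole defect* $\Delta$.

**Table 1.** The defect of a structure that admits a deterministic, anonymous, false-name-proof, and Pareto efficient function for a public bad. Graphs are unweighted, and $D$ is the diameter.

| Structure | Upper bound | Matching example |
|---|---|---|
| Bipartite graph | $\Delta\le 1$ (Thm. 1) | The cycle $C_4$ [11] |
| General graph | $\Delta\le 4\sqrt D+2$ (Thm. 2) | $\Delta\ge\sqrt{D/45}$ (Thm. 4) |
| Compact geodesic space | $\Delta=0$ (Thm. 5) | — |

Table 1 gives the answer. Two poles are necessary in continuous spaces, and necessary up to one unit in bipartite graphs. In general graphs, however, no constant bound holds. Odd cycles allow rounding errors of one unit to accumulate, and we construct graphs on which they reach order $\sqrt D$ while both properties hold exactly. This order is the largest possible.

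The square-root bound extends to functions that are only approximately false-name-proof and efficient, and it is again tight up to a constant factor (Theorem 2 and Corollary 2). We also extend the impossibility for long cycles to all vertex-transitive graphs. On such a graph the two properties are incompatible once $D\ge7$ (Theorem 3), and as $D$ grows, every Pareto efficient function lets some agent gain $\Omega(D)$ by manipulation (Corollary 1).

## 2 RELATED WORKS

Todo et al. [10] characterized false-name-proof and Pareto efficient location of a public good on a continuous line. Nehama et al. [6] gave such functions for a family of graphs called ZV-line graphs. Bu [2] related false-name-proofness to population monotonicity, and Okada et al. [7] showed that duplicate ballots can be ignored. Our Lemma 1 is an elementary form of these last two ideas.

The closest work is Todo et al. [11], whose model we use. Okada et al. [7] examined small grids with a SAT solver, and Osoegawa et al. [8] studied wheel graphs. These papers treat particular families. We know of no earlier quantitative restriction on all graphs that admit false-name-proof and efficient location of a public bad.

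Two-point structure is familiar from truthful location of a public bad. Barberà et al. [1] and Manjunath [5] showed that truthful functions on an interval use at most two locations, for rich single-dipped domains. Cheng et al. [3] used a vote between the ends of a longest path in a tree. Öztürk et al. [9] considered convex polygons in the Euclidean plane. They showed that truthful and Pareto efficient functions are dictatorial unless the points that are uniquely best for someone are two in number or form the corners of a rectangle. Theorem 5 is a counterpart of their result. It assumes false-name-proofness, covers every compact geodesic space, and has no exception for rectangles.

In metric graph theory, Dragan and Guarnera [4] proved that in a $\delta$-hyperbolic graph, two mutually distant vertices determine all eccentricities up to an error of $2\delta$. We derive bounds of this kind from incentives, without any assumption of hyperbolicity.

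## 3 PRELIMINARIES

Let $\Gamma=(V,E)$ be a finite, connected, undirected, unweighted graph with at least two vertices, and let $d$ be its shortest-path distance. Write $\mathrm{ecc}(v):=\max_c d(v,c)$. The diameter $D$ and the radius $\mathrm{rad}(\Gamma)$ are the largest and smallest values of $\mathrm{ecc}$.

Preferences are single-dipped: an agent located at $v$ has utility $d(v,x)$ when the facility is at $x$. Identities are unlimited, and all functions in this paper are deterministic and anonymous. A *profile* $\theta$ is therefore a finite nonempty multiset of vertices, and a *social choice function* $f$ maps profiles to vertices. Let $I(\theta)$ be the set of vertices that occur in $\theta$. Below, $\varepsilon$ and $\eta$ are nonnegative integers.

**Definition 1 (False-Name-Proofness).** A function $f$ is *$\varepsilon$-false-name-proof* if
$$d(v,f(\theta'))\le d(v,f(\theta))+\varepsilon$$
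whenever $\theta'$ arises from $\theta$ by replacing one ballot at $v$ with one or more arbitrary ballots. It is *false-name-proof* if this holds with $\varepsilon=0$.

**Definition 2 (Efficiency).** A vertex $c$ *dominates* $x$ under $\theta$ if $d(v,c)\ge d(v,x)$ for all $v\in I(\theta)$, with at least one strict inequality. A function $f$ is *Pareto efficient* if $f(\theta)$ is never dominated under $\theta$. It is *$\eta$-efficient* if for all $\theta$ and $c$, some $v\in I(\theta)$ has $d(v,c)\le d(v,f(\theta))+\eta$. The case $\eta=0$ is *weak Pareto efficiency*, which Pareto efficiency implies.

**Definition 3 (Two-Pole Defect).**
$$\Delta:=\min_{a,b\in V}\ \max_{v\in V}\ \big(\mathrm{ecc}(v)-\max\{d(v,a),d(v,b)\}\big).$$

Taking $v$ in the middle of a shortest path between the poles shows that
$$\Delta\ge \mathrm{rad}(\Gamma)-\lceil D/2\rceil. \tag{1}$$

Given optimal poles $a,b$, the *two-pole rule* of [11] returns $a$ if some agent strictly prefers $a$ to $b$, and returns $b$ otherwise. It is false-name-proof, because an agent misses her better pole only when another agent's ballot forces $a$. It is $\Delta$-efficient, because some agent always receives her better pole.

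Ties can prevent full Pareto efficiency of this rule, even on trees. On a star with leaves $a,b,c$ and agents at $a$ and $b$, it returns $a$, which $c$ dominates. The rule in the proof of [11, Theorem 7] thus needs finer tie-breaking. We do not rely on that theorem.

## 4 DISCRETE STRUCTURES

We begin with two lemmata that hold on every graph. Fix a function $f$. For a nonempty $S\subseteq V$, let $kS$ be the profile with $k$ ballots on each vertex of $S$. Let $F(S)$ be a vertex that occurs infinitely often in the sequence $f(S),f(2S),\dots$. Efficiency depends only on the set of occupied vertices, so $F(S)$ inherits the efficiency of $f$.

**Lemma 1.** *If $f$ is $\varepsilon$-false-name-proof and $v\in S\subseteq T$, then $d(v,F(S))\ge d(v,F(T))-\varepsilon$.*

*Proof.* Choose $k\le k'$ with $f(kS)=F(S)$ and $f(k'T)=F(T)$. An agent at $v$ can turn $kS$ into $k'T$ by adding ballots. ∎

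Call $a:=F(V)$ the *default*, and measure utilities relative to it:
$$u_c(v):=d(v,c)-d(v,a),\qquad U(v):=\max_c u_c(v)=\mathrm{ecc}(v)-d(v,a).$$
Lemma 1 gives $u_{F(S)}\ge-\varepsilon$ on $S$. Each $u_c$ changes by at most two along an edge. Moreover, if $z$ lies on a shortest path from $v$ to $x$, the triangle inequality gives
$$u_c(v)-u_x(v)\le u_c(z)-u_x(z). \tag{2}$$
In particular, taking $x=a$, neither $u_c$ nor $U$ decreases along a shortest path toward $a$.

The next lemma says that the outcome is nearly as good, for all agents at once, as any location that they all prefer to the default. The reason is that an agent can veto an outcome $x$ by placing a fake ballot on her way toward $x$.

**Lemma 2.** *Let $S\subseteq V$ be nonempty and let $c\in V$.*

*(i) If $f$ is false-name-proof and Pareto efficient, and $u_c\ge0$ on $S$, then $u_{F(S)}\ge u_c-1$ on $S$.*

*(ii) If, in addition, $\Gamma$ is bipartite, then $\lfloor u_{F(S)}/2\rfloor\ge\lfloor u_c/2\rfloor$ on $S$.*

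*(iii) If $f$ is $\varepsilon$-false-name-proof and $\eta$-efficient, and $u_c\ge\varepsilon+\eta+1$ on $S$, then $u_{F(S)}\ge u_c-(3\varepsilon+\eta+2)$ on $S$.*

*Proof.* Parts (i) and (ii) follow from Lemma 1 when $c=a$, so assume $c\ne a$ for them.

(i) Let $H:=\{v:u_c(v)\ge0\}\supseteq S$ and $x:=F(H)$. Since $u_c(a)>0$, the vertex $c$ dominates $a$ when $H$ is occupied. Hence $x\neq a$, and $u_x(x)<0$. On the other hand, $u_x\ge0$ on $H$.

Fix $v\in S$. Let $z$ be the first vertex with $u_x(z)<0$ on a shortest path from $v$ to $x$. Then $u_x(z)\ge-2$. Also $z\notin H$, so $u_c(z)\le-1$. By (2),
$$u_c(v)-u_x(v)\le u_c(z)-u_x(z)\le1. \tag{3}$$
Finally, Lemma 1 gives $u_{F(S)}(v)\ge u_x(v)$.

(ii) If $u_{F(S)}(v)<u_c(v)$, then equality holds throughout (3), so $u_c(z)=-1$. In a bipartite graph $u_c$ has constant parity. Thus $u_c(v)$ is odd, and subtracting one from it does not change $\lfloor u_c(v)/2\rfloor$.

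(iii) Let $H:=\{v:u_c(v)\ge\varepsilon+\eta+1\}$ and $x:=F(H)$. By $\eta$-efficiency, some $w\in H$ has $u_x(w)\ge\varepsilon+1$. Hence $d(a,x)\ge\varepsilon+1$ and $u_x(x)<-\varepsilon$, whereas $u_x\ge-\varepsilon$ on $H$.

For $v\in S$, let $z$ be the first vertex with $u_x(z)<-\varepsilon$ on a shortest path from $v$ to $x$. Then $u_x(z)\ge-\varepsilon-2$ and $u_c(z)\le\varepsilon+\eta$. By (2), $u_x(v)\ge u_c(v)-(2\varepsilon+\eta+2)$. Passing from $x$ to $F(S)$ by Lemma 1 loses at most another $\varepsilon$. ∎

### 4.1 Single-Dipped Preferences on Bipartite Graphs

The default will be one pole. To find the other, we grow the set of agents who are badly served by the default, one vertex at a time. In a bipartite graph, parity keeps the errors from adding up.

**Theorem 1.** *Let $\Gamma$ be a bipartite graph. If there is a false-name-proof and Pareto efficient social choice function, then $\Delta\le1$.*

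*Proof.* Let $B:=\{v:U(v)\ge2\}$. Outside $B$, the pole $a$ has error at most one, so assume $B\ne\emptyset$. By (2), $B$ contains $a$ and induces a connected subgraph.

We claim that $\lfloor u_{F(S)}(v)/2\rfloor=\lfloor U(v)/2\rfloor$ for every connected $S\subseteq B$ and every $v\in S$. We use induction on $|S|$. If $S=\{v\}$, apply Lemma 2(ii) to a vertex $c$ farthest from $v$. Otherwise, let $w\ne v$ be a leaf of a spanning tree of $S$, and let $c:=F(S\setminus\{w\})$. By induction, $u_c\ge2$ on $S\setminus\{w\}$, and so $u_c(w)\ge0$. Lemma 2(ii) now gives
$$\lfloor u_{F(S)}(v)/2\rfloor\ge\lfloor u_c(v)/2\rfloor=\lfloor U(v)/2\rfloor,$$
which proves the claim. Hence the pole $b:=F(B)$ has error at most one on $B$. ∎

The bound is attained by $C_4$, which has defect one and admits such a function [11, Theorem 8].

### 4.2 Single-Dipped Preferences on General Graphs

Without parity, each use of Lemma 2 may lose one unit. We therefore grow the set in long steps.

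**Theorem 2.** *Let $\Gamma$ be a graph of diameter $D$.*

*(i) If there is a false-name-proof and Pareto efficient social choice function, then $\Delta\le4\sqrt D+2$.*

*(ii) If there is an $\varepsilon$-false-name-proof and $\eta$-efficient social choice function, then $\Delta\le4\sqrt{\kappa D}+2\kappa$, where $\kappa:=3\varepsilon+\eta+2$.*

*Proof.* In case (i), put $\kappa:=1$. In both cases Lemma 2 gives
$$u_c\ge\kappa-1\text{ on }S\quad\Longrightarrow\quad u_{F(S)}\ge u_c-\kappa\text{ on }S. \tag{4}$$
Define
$$s:=\lceil\sqrt{\kappa D}\rceil,\qquad m:=\lceil2D/s\rceil,\qquad t:=(m+1)\kappa+2s-1.$$
Since $t-1\le4\sqrt{\kappa D}+2\kappa$, it suffices to prove $\Delta\le t-1$.

Let $B:=\{v:U(v)\ge t\}$. Outside $B$, the pole $a$ has error at most $t-1$, so assume $B\neq\emptyset$. Join each vertex of $B\setminus\{a\}$ to a neighbor closer to $a$. By (2), this gives a spanning tree $T$ of $B$, of diameter at most $2D$.

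We claim that, for $0\le j\le m$, every subtree $S$ of $T$ of diameter at most $js$ (measured in $T$) satisfies
$$u_{F(S)}\ge U-(j+1)\kappa\quad\text{on }S.$$
For $j=0$, the subtree is a single vertex $v$, and we apply (4) to a vertex $c$ farthest from $v$.

Let $j\ge1$ and fix $v\in S$. Repeat the following operation $s$ times: delete all current leaves other than $v$. Unless only $v$ remains, a round lowers the diameter, since every longest path loses at least one end. The resulting subtree $S'$ therefore contains $v$ and has diameter at most $(j-1)s$. Every vertex of $S$ is within distance $s$ of $S'$.

Let $c:=F(S')$. By induction, $u_c\ge U-j\kappa\ge\kappa+2s-1$ on $S'$. Hence $u_c\ge\kappa-1$ on $S$, and (4) yields
$$u_{F(S)}(v)\ge u_c(v)-\kappa\ge U(v)-(j+1)\kappa.$$
This proves the claim. Taking $S=T$, the pole $b:=F(B)$ has error at most $(m+1)\kappa\le t-1$ on $B$. ∎

**Corollary 1.** *Every $\varepsilon$-false-name-proof and $\eta$-efficient social choice function satisfies*
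$$3\varepsilon+\eta+2\ \ge\ \frac{\Delta^2}{36D}.$$
*If $\Gamma$ is vertex-transitive, the right-hand side is at least $\lfloor D/2\rfloor^2/(36D)$.*

*Proof.* If $\kappa\le D$, Theorem 2 gives $\Delta\le6\sqrt{\kappa D}$. If $\kappa>D$, this follows from $\Delta\le D$. A vertex-transitive graph has radius $D$, so (1) gives $\Delta\ge\lfloor D/2\rfloor$. ∎

A tree has radius $\lceil D/2\rceil$. This weaker consequence of having two poles survives in all graphs that admit such a function, with only a constant error.

**Theorem 3.** *If $\Gamma$ admits a false-name-proof and Pareto efficient social choice function, then $\mathrm{rad}(\Gamma)\le\lfloor D/2\rfloor+3$. In particular, no vertex-transitive graph with $D\ge7$ admits one.*

*Proof.* Let $e:=\mathrm{ecc}(a)$ and $r:=\lfloor(e-1)/2\rfloor$, and let $K$ be the ball of radius $r$ around $a$. Fix $v\in K$. Let $b$ be farthest from $a$, and let $b'$ be farthest from $v$. Since $u_b(v)\ge e-2r$, both $u_b$ and $u_{b'}$ are nonnegative on $\{a,v\}$.

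By Lemma 2(i), $c:=F(\{a,v\})$ satisfies $u_c(a)\ge e-1\ge2r$ and $u_c(v)\ge U(v)-1$. Thus $u_c\ge0$ on $K$, and another use of Lemma 2(i) gives $\mathrm{ecc}(v)\le d(v,F(K))+2$. This holds for all $v\in K$. As $d(a,F(K))\le e$, some $v\in K$ has $d(v,F(K))\le e-r=\lfloor e/2\rfloor+1$. ∎

## 5 GRAPHS WITH LARGE DEFECT

We now show that the errors in the proof of Theorem 2 can really accumulate.

**Theorem 4.** *For every even $n\ge2$, there is a graph $\Gamma_n$ with $D\le45n^2$ and $\Delta\ge n$ that admits a false-name-proof and Pareto efficient social choice function.*

The function will use a default $a$ and sites $y_0,\dots,y_{2n}$. Agents on a long *ramp* push the outcome toward higher indices. Agents on *stairs* lose one unit for every two indices. Fake ballots can cut the list of available sites short, but only after an even index, and the step from an even index to the next costs nobody anything.

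### 5.1 The Graph

We specify the main part of the graph by its intended distance vectors, as in the standard embedding of a metric into $\ell_\infty$. A *core vertex* is a pair $(\ell,\lambda)$, consisting of a *level* $\ell$ and an integer *label* $\lambda=(\lambda_0,\dots,\lambda_{2n})$. The entry $\lambda_i$ will be the utility of $y_i$ relative to $a$. There are three kinds of core vertices, and equal pairs are identified.

- **Upper stairs.** For $0\le h\le n$ and $0\le\ell\le n/2$, the vertex $A(h,\ell)$ has level $\ell$ and label
$$\lambda_i=\max\{h-\lfloor i/2\rfloor,\ n-2\ell\}.$$
- **Lower stairs.** Let $1\le k\le n+1$, and let either $0\le h\le q\le n-k$ or $h=q=-1$. We include every pair of level $n/2+k$ whose label satisfies
$$\lambda_i=\max\{h-\lfloor i/2\rfloor,0\}\ \text{ for }i\le2q,\qquad -2k\le\lambda_i\le-1\ \text{ for }i>2q.$$
- **Ramp.** For $0\le p\le n(n+2)$ and $0\le\sigma\le n/2+1$, the vertex $Q(p,\sigma)$ has level $p+\sigma$ and label
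$$\lambda_i=\min\{n,\ n+(n+2)i-2p\}-2\sigma.$$

The upper stairs of level $n/2$ also fit the description of the lower stairs, with $k=0$ and $q=n$. The only vertex of level zero is $o:=(0,(n,\dots,n))$. All levels are at most
$$\rho:=n(n+2)+n/2+1\le 5n^2/2.$$
A core vertex is *terminal* if all entries of its label are negative.

Put $g_i(\ell,\lambda):=\ell+\lambda_i-n$. Two distinct core vertices are adjacent if their levels differ by at most one and, for every $i$, their values of $g_i$ differ by at most one. Thus $(\ell,\lambda)$ is adjacent to another vertex $(\ell,\lambda')$ if all $|\lambda_i-\lambda'_i|\le1$. It is adjacent to $(\ell+1,\lambda')$ if all $\lambda_i-\lambda_i'\in\{0,1,2\}$.

**Lemma 3.** *(i) Every core vertex other than $o$ has a neighbor whose level is smaller by one.*

*(ii) For every non-terminal core vertex $v$ and every $i$, some core neighbor $v'$ has $g_i(v')=g_i(v)-1$.*

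*Proof.* (i) From $A(h,\ell)$, go to $A(h,\ell-1)$. From $Q(p,\sigma)$, go to $Q(p,\sigma-1)$ if $\sigma>0$, and to $Q(p-1,0)$ otherwise.

On the lower stairs with $k\ge2$, replace each negative entry $\lambda_j$ by $\min\{\lambda_j+2,-1\}$. This gives a vertex with parameters $k-1,h,q$. If $k=1$, replace each negative entry by zero. Since $h\le q$, this gives $A(\max\{h,0\},n/2)$.

(ii) It suffices to find either an edge within a level along which $\lambda_i$ falls by one, or an edge to the next level along which it falls by two.

A non-terminal $Q(p,\sigma)$ has $\sigma\le n/2$, and we go to $Q(p,\sigma+1)$. From $A(h,\ell)$ with $\ell<n/2$, go to $A(\max\{h-2,0\},\ell+1)$. In both cases every entry falls by two.

It remains to treat the stairs of level $n/2+k$, with $k\ge0$ and $0\le h\le q\le n-k$. If $\lambda_i>0$, replace $h$ by $h-1$, keeping the level and the negative entries. Then $\lambda_i$ falls by one.

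If $\lambda_i\le0$, then $i\ge2h$. Subtract one from the entries of index at most $2h-2$, and two from all other entries. These other entries lie in $[-2k,1]$, so they move into $[-2k-2,-1]$. The result is a label of the lower stairs at the next level, with both $h$ and $q$ replaced by $h-1$. Its $i$th entry is $\lambda_i-2$. ∎

By Lemma 3(i), a core vertex of level $\ell$ is at distance $\ell$ from $o$ within the core. Since $g_i(o)=0$, we have $|g_i|\le\rho$ on the core. We complete $\Gamma_n$ in three steps.

1. Add vertices $\hat y_0,\dots,\hat y_{2n}$. Join every terminal $z$ to every $\hat y_i$ by a new path, called a *connector*, of length $2\rho+g_i(z)\in[\rho,3\rho]$. Call the graph built so far the *body*.
2. Attach to each $\hat y_i$ a new path of length $7\rho$, ending in $y_i$.
3. Attach to $o$ a new path of length $9\rho-n\ge7\rho$, ending in $a$.

The paths in steps 2 and 3, without their attachment vertices, are the *legs*. Their ends $a,y_0,\dots,y_{2n}$ are the *tips*.

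**Lemma 4.** *Every core vertex $v=(\ell,\lambda)$ satisfies $d(v,y_i)-d(v,a)=\lambda_i$ for all $i$. Any two vertices of the body are at distance at most $6\rho$, and $D\le18\rho\le45n^2$.*

*Proof.* A path from $v$ to $o$ that leaves the core uses two whole connectors, so its length is at least $2\rho$. Hence $d(v,o)=\ell$.

Consider a path from $v$ to $\hat y_i$. If it uses just one connector, starting at $z$, then its length is at least
$$|g_i(v)-g_i(z)|+2\rho+g_i(z)\ge2\rho+g_i(v).$$
Otherwise it uses at least three connectors, and its length is at least $3\rho\ge2\rho+g_i(v)$. Conversely, repeated use of Lemma 3(ii) reaches a terminal, since the core is finite. Appending its connector gives a path of length exactly $2\rho+g_i(v)$. Therefore
$$d(v,y_i)=9\rho+\ell+\lambda_i-n,\qquad d(v,a)=9\rho+\ell-n.$$

Every connector lies on a closed walk through $o$ of length at most $\rho+3\rho+2\rho$. So the body is within distance $3\rho$ of $o$. Since $d(o,\hat y_i)=2\rho$, the whole graph is within distance $9\rho$ of $o$. ∎

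We may now define $\lambda_i(v):=d(v,y_i)-d(v,a)$ for every vertex $v$ of $\Gamma_n$. Let $J(v):=\{i:\lambda_i(v)\ge0\}$ be the set of indices that $v$ *accepts*.

**Lemma 5.** *Vertices on the leg of $a$ accept every index, and all other vertices outside the core accept none. For every vertex $v$, the set $J(v)$ is either empty or an interval $[\alpha,\beta]$ such that:*

*(a) $\beta$ is even;*

*(b) $\lambda_i(v)$ is non-increasing in $i$ on $[\alpha+1,\beta]$;*

*(c) $\lambda_i(v)\le\lambda_{i+1}(v)$ for every even $i$ with $\alpha\le i<\beta$.*

*Proof.* On the leg of $a$, the label is a positive constant vector. From any other vertex outside the core, a shortest path to $a$ passes through a terminal. Entries of the label do not decrease along such a path, so they are all negative at its start.

On the stairs, $J(v)$ is empty or equals $[0,2q]$, where $q=n$ for the upper stairs. The label is non-increasing on this interval, and $\lambda_{2j}=\lambda_{2j+1}$ for $j<q$.

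On the ramp, the label is non-decreasing. Thus a nonempty $J(v)$ has the form $[\alpha,2n]$, and (a) and (c) hold. From $\lambda_\alpha\ge0$ we get $n+(n+2)\alpha-2p\ge0$. Hence $\lambda_i=n-2\sigma$ for all $i>\alpha$, which gives (b). ∎

### 5.2 The Social Choice Function

For a profile $\theta$, let $J(\theta):=\bigcap_{v\in I(\theta)}J(v)$. If this set is empty, put $f(\theta):=a$. Otherwise it is an interval $[L,R]$ with $R$ even, and we put
$$f(\theta):=\begin{cases}y_{L+1}&\text{if }L<R\text{ and }\lambda_{L+1}(v)>\lambda_L(v)\text{ for some }v\in I(\theta),\\ y_L&\text{otherwise.}\end{cases}$$
Every agent weakly prefers $f(\theta)$ to $a$. Furthermore, Lemma 5(b) and the definition of $f$ give the following property:
$$\text{if }f(\theta)=y_i,\text{ then every agent weakly prefers }y_i\text{ to each }y_j\text{ with }i\le j\le R. \tag{5}$$

*Proof of Theorem 4.* Lemma 4 bounds the diameter. We verify the other three assertions.

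**False-name-proofness.** Suppose that an agent at $v$ gains by changing $\theta$ into $\theta'$. Then $f(\theta')=y_j$ for some $j$ with $\lambda_j(v)>0$. All other agents accept $j$, since their ballots occur in $\theta'$. Hence $j\in J(\theta)=[L,R]$.

By (5), the only possibility is $f(\theta)=y_{L+1}$ and $j=L$, with $\lambda_L(v)>\lambda_{L+1}(v)$. By Lemma 5(c), $L$ is odd. By the definition of $f$, another agent, at some $v'$, has $\lambda_{L+1}(v')>\lambda_L(v')$. Lemma 5(b) shows that $J(v')$ begins at $L$.

Her ballot occurs in $\theta'$, and $L\in J(\theta')$. So $J(\theta')$ also begins at $L$. It ends at an even index and therefore contains $L+1$. Her ballot then forces $f(\theta')=y_{L+1}$, a contradiction.

**Pareto efficiency.** Let $x:=f(\theta)$. A tip that dominates $x$ would have to be some $y_j$ with $j\in J(\theta)$. By (5), this requires $x=y_{L+1}$ and $j=L$. But then some agent strictly prefers $x$ to $y_L$. So no tip dominates $x$.

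Now suppose that some other vertex $c$ dominates $x$. Write $\mathrm{dep}(v)$ for the distance from $v$ to the body. By the first statement of Lemma 5, some agent is located at a vertex $v_0$ off the leg of $x$. She has $d(v_0,x)\ge\mathrm{dep}(v_0)+7\rho$. Every vertex of the body is within $\mathrm{dep}(v_0)+6\rho$ of her, and every other vertex on the leg of $x$ is also closer to her than $x$ is. Hence $c$ lies on a leg with tip $x'\ne x$.

Agents off that leg weakly prefer $x'$ to $c$. An agent at a vertex $v$ on that leg has $d(v,c)\ge d(v,x)>\mathrm{dep}(v)$. Thus $c$ lies between $v$ and $x'$, and she too weakly prefers $x'$ to $c$. It follows that the tip $x'$ dominates $x$, a contradiction.

**The defect.** Say that $c$ *serves* $v$ if $d(v,c)>\mathrm{ecc}(v)-n$. Consider three core vertices.

- The vertex $A(n,n/2)$ has $\lambda_0=n$ and $\lambda_{2n}=0$. Among the tips, only $y_0,\dots,y_{2n-1}$ can serve it.
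- The vertex $Q(n(n+2),0)$ has $\lambda_{2n}=n$, and all its other entries are negative. Among the tips, only $y_{2n}$ can serve it.
- The lower stairs with $k=n/2$ contain a vertex with label $(-n,\dots,-n)$. Among the tips, only $a$ can serve it.

So each tip serves at most one of the three. For every vertex $c$, some tip is at least as far as $c$ from all three: take the tip of its leg, or any tip if $c$ is in the body. Consequently no two vertices serve all three, and $\Delta\ge n$. ∎

Subdividing edges shows that Theorem 2(ii) is also tight up to a constant factor.

**Corollary 2.** *For every integer $s\ge1$ and every even $n\ge2$, some graph with $D\le46sn^2$ and $\Delta\ge sn/2$ admits an $s$-false-name-proof and $2s$-efficient social choice function.*

*Proof.* Replace each edge of $\Gamma_n$ by a path of length $s$. Distances between original vertices are multiplied by $s$. Let $\pi$ send each vertex to a nearest original vertex, which is at distance at most $s/2$. The new diameter is at most $s(45n^2+1)$. Rounding any two poles by $\pi$ shows that the new defect is at least $sn-s/2$.

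Apply $f$ to the rounded ballots, and let $x$ be the outcome. No manipulation by an agent at $v$ benefits $\pi(v)$, so she gains at most $s$. For any $c$, some agent, at $v$ say, has $d(\pi(v),\pi(c))\le d(\pi(v),x)$. Hence $d(v,c)\le d(v,x)+3s/2$. ∎

## 6 CONTINUOUS STRUCTURES

Let $X$ be a compact metric space in which any two points are joined by a path whose length equals their distance. Examples include continuous networks, convex bodies in finite-dimensional normed spaces, and compact connected Riemannian manifolds. Agents and the facility may be anywhere in $X$. Profiles remain finite, and Definitions 1–3 apply with $X$ in place of $V$. Here the rounding error in Lemma 2 disappears.

**Theorem 5.** *Let $X$ be a compact geodesic space. There is a false-name-proof and weakly Pareto efficient social choice function if and only if $\Delta=0$. In particular, a false-name-proof and Pareto efficient function can exist only if $\Delta=0$.*

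*Proof.* If $\Delta=0$, use the two-pole rule. Conversely, let $f$ be false-name-proof and weakly Pareto efficient.

For a nonempty $S\subseteq X$, the profiles with $I(\theta)\subseteq S$ are directed by inclusion. By compactness, the net $f(\theta)$ has a cluster point $F(S)$. Thus every such profile can be enlarged within $S$ so that its outcome is arbitrarily close to $F(S)$. False-name-proofness gives $d(v,f(\theta))\ge d(v,F(T))$ whenever $v\in I(\theta)\subseteq T$. Letting $f(\theta)$ approach $F(S)$, we obtain
$$d(v,F(S))\ge d(v,F(T))\qquad\text{for }v\in S\subseteq T.$$
Define $a:=F(X)$, $u_c$, and $U$ as before. Inequality (2) still holds, and each $u_c$ is $2$-Lipschitz. We first show that, for finite $S$,
$$u_c>0\text{ on }S\quad\Longrightarrow\quad u_{F(S)}\ge u_c\text{ on }S. \tag{6}$$

Take $0<\gamma\le\min_Su_c$, and let $H:=\{v:u_c(v)\ge\gamma\}$ and $x:=F(H)$. If $x=a$, some profile in $H$ has an outcome within $\gamma/2$ of $a$, and all its agents strictly prefer $c$. So $x\ne a$. Fix $v\in S$. Along a shortest path from $v$ to $x$, the continuous function $u_x$ passes from a nonnegative value to a negative one. Choose $z$ on this path with $-\gamma<u_x(z)<0$. Then $z\notin H$, and (2) gives
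$$u_c(v)-u_{F(S)}(v)\le u_c(v)-u_x(v)\le u_c(z)-u_x(z)<2\gamma.$$
Letting $\gamma$ tend to zero proves (6).

Let $B:=\{v:U(v)>0\}$. Outside $B$, the point $a$ is farthest, so assume $B\neq\emptyset$. Take a finite nonempty $W\subseteq B$ and put $t:=\min_WU$. Call two points adjacent if their distance is at most $t/4$. By adding points along shortest paths to $a$, extend $W$ to a finite set $W'$ that is connected under this adjacency. By (2), $U\ge t$ on $W'$.

We claim that $u_{F(S)}=U$ on every connected $S\subseteq W'$, by induction on $|S|$. For a singleton, this follows from (6). Otherwise fix $v\in S$, and let $w\ne v$ be a leaf of a spanning tree of $S$. By induction, $c:=F(S\setminus\{w\})$ has $u_c=U\ge t$ on $S\setminus\{w\}$, and so $u_c(w)\ge t/2$. Then (6) gives $u_{F(S)}(v)\ge u_c(v)=U(v)$, as claimed.

Hence any finitely many points of $B$ have a common farthest point. The sets of farthest points are closed, so by compactness some $b$ is farthest from every point of $B$. The poles $a,b$ show that $\Delta=0$. ∎

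## 7 CONCLUSIONS

We measured how far false-name-proof and Pareto efficient location of a public bad can extend beyond structures with two poles. The largest possible defect is zero for compact geodesic spaces, one for bipartite graphs, and $\Theta(\sqrt D)$ for general graphs of diameter at most $D$.

On graphs these conditions are necessary but not sufficient. For example, $C_6$ has defect one and admits no such function [11, Theorem 9]. We have not determined the best coefficient of $\sqrt D$, or the best additive constant in Theorem 3. Our examples also have many vertices, and we do not know how large the defect can be in terms of $|V|$.
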